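# Low-Rank Tensor Deconvolution (LoRD): The Minimax Rate of Transfer without Target Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Transferable tensor regression uses source tasks to compensate for scarce target data. Existing guarantees require the sources to be close to the target in norm, and they contain a bias that additional sources do not reduce. We determine what the sources are worth when there is no target sample and every source carries a low-tubal-rank shift of arbitrary size. Consider a $d\times d\times d_3$ target of tubal rank $r\le d^{1-\varepsilon}$, $K$ sources with $N_S$ Gaussian measurements each, and incoherent shifts of tubal rank $s\ge\log^2(Kd)$. Under sample size conditions that are necessary up to constants, the minimax squared error is of order

$$\frac{\sigma^2rdd_3}{N_S}\left(\frac1K+\frac{(s/d)^2}{\log^2(e+Ks^2/d^2)}\right).$$

Model shift is therefore free up to $K\approx(d/s)^2$ sources. Beyond that point the error keeps falling, but only logarithmically. The rate is attained in polynomial time by deconvolving a matrix-valued characteristic function. The lower bound moves the target while freezing the low-order cumulants of the source population.

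## 1. Introduction

A tensor regression model often has many more parameters than there are observations. The LoRT framework of Wang et al. (2025) responds by borrowing data from $K$ source tasks. If the sources lie at average distance $\bar h$ from the target in tubal nuclear norm, its error bound is

$$\frac{rdd_3}{N_T+KN_S}+\bar h\sqrt{\frac d{N_T}},$$

under conditions that include $N_T\gtrsim rdd_3$ target samples and $N_S\gtrsim K^2rdd_3$ samples per source. The target must thus be learnable on its own, and the second term does not improve with $K$.

Their simulations suggest that more is possible. Motivated by low-rank adaptation (Hu et al., 2022), they use shifts of exactly low tubal rank that can be as large as the target. There are 200 target samples for 228 degrees of freedom, yet the error falls as sources are added. This raises a basic question:

*How many target samples can $K$ shifted sources replace?*

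There are two challenges. Large shifts ruin averaging, so the sources must be combined robustly. Small shifts are harder to handle. A shift below the spectral norm of the noise cannot be located within its own source, but many such shifts can bias the estimate in a common direction. Our contributions are as follows.

- **The minimax rate.** For incoherent shifts, the sources are worth, up to constants,
$$N_S\min\{K,\ (d/s)^2\log^2(e+Ks^2/d^2)\}$$
target samples. This holds whatever the magnitudes and condition numbers of the shifts.
- **A deconvolution estimator.** LoRD averages matrix exponentials of the source estimates and cancels the effect of noise by adding imaginary noise. It reduces the bias caused by shifts that no single source can locate, and its guarantee holds in spectral norm.
- **A matching lower bound.** We construct populations of low-rank shifts that conceal a change of target from every estimator, directly in the regression model.

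Section 2 fixes notation, Section 3 states the problem, Section 4 gives the method and theorems, and Section 5 discusses limitations. The Appendix contains related work and all proofs.

## 2. Notations and Preliminaries

**Notations.** The letters $c,C$ denote positive universal constants that may change between lines. Numbered constants stay fixed. We write $\mathrm i=\sqrt{-1}$ and use $\operatorname{avg}$ for an average over sources. Throughout, we assume $\log(Kd_3)\le d/64$.

**The t-SVD Framework.** Fix an orthogonal transform along the third mode (Kernfeld et al., 2015). We identify a $d\times d\times d_3$ tensor with the block-diagonal matrix formed by its $d_3$ transformed frontal slices, and we call this space of matrices $\mathbb B$. The identification preserves inner products and the standard Gaussian law.

The tubal rank $r_{\rm t}$ is then the largest rank of a block. The tubal nuclear norm $\|\cdot\|_\star$ is the nuclear norm, and the tensor spectral norm $\|\cdot\|$ is the operator norm.

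The *dilation* of a real or complex matrix is

$$\tilde A=\mathcal D(A)=\begin{pmatrix}0&A\\A^\top&0\end{pmatrix},$$

with no complex conjugation. It is complex linear, and $\|\tilde A\|=\|A\|$. On $\mathbb B$ it is applied block by block.

## 3. Problem Formulation

**Target Task.** The target is $W\in\mathbb B$, with $r_{\rm t}(W)\le r$ and $1\le r\le d$. No target samples are observed.

**Source Tasks.** Source $k\in[K]$ has parameter $W_k=W+\Delta_k$ and provides

$$y_{ki}=\langle X_{ki},W_k\rangle+\epsilon_{ki},\qquad i\in[N_S].$$

**Assumption 3.1** (Gaussian model). The $X_{ki}$ are standard Gaussian in $\mathbb B$, the $\epsilon_{ki}$ are $\mathcal N(0,\sigma_k^2)$ with $0<\sigma_k\le\sigma$, and all are independent. The $\sigma_k$ need not be known.

Known task-dependent design variances reduce to this case by rescaling.

If all shifts share a direction, the target cannot be identified along it. The next quantity measures such sharing.

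**Definition 3.2** (Overlap). Let $P_k$ and $Q_k$ be the orthogonal projectors onto the column and row spaces of $\Delta_k$. The overlap of the shifts is $\max\{\|\operatorname{avg}P_k\|,\|\operatorname{avg}Q_k\|\}$.

The parameter space is

$$\mathbb W(r,s,\kappa)=\{(W,\Delta_1,\dots,\Delta_K):\ r_{\rm t}(W)\le r,\ r_{\rm t}(\Delta_k)\le s,\ \text{overlap}\le\kappa\},$$

where $s\ge1$. The shifts are deterministic, and no norm is bounded. Shifts with independent Gaussian factors have overlap $O(s/d+1/K)$ with high probability (Appendix D). We call shifts with an overlap of this order *incoherent*.

**Problem Objective.** Let $\mathfrak M$ be the infimum of all $\eta$ for which some estimator satisfies $\mathbb P(\|\hat W-W\|_{\rm F}^2>\eta)\le1/4$ throughout the model. We ask:

- **Q1:** *How accurately can an efficient method estimate $W$?*
- **Q2:** *Can any method do better?*

The noise level of one source in spectral norm is denoted by

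$$\nu=\sigma\sqrt{d/N_S}.$$

## 4. Low-Rank Tensor Deconvolution

### 4.1. The LoRD Estimator

Split each source sample into three parts of size $n=\lfloor N_S/3\rfloor$, one for each step.

**Step 1: Joint Low-Rank Learning.** Let $\beta=\sqrt{s/(r+s)}$, and let $(\hat V_k)$ minimize

$$R(\mathbf V)=\frac1{K^2}\sum_{j,k}\|V_j-V_k\|_\star+\frac\beta K\sum_k\|V_k\|_\star
\quad\text{subject to}\quad
\frac1{Kn}\sum_{k,i}|y_{ki}-\langle X_{ki},V_k\rangle|\le2\sigma.$$

For every later observation, define the residual $\rho_{ki}=y_{ki}-\langle X_{ki},\hat V_k\rangle$.

**Step 2: Screening and Median.** Using the second part, retain the sources $\mathcal K=\{k:\|\rho_k\|_2\le40\sigma\sqrt n\}$. Compute

$$Y_k=\hat V_k+\frac1n\sum_i\rho_{ki}X_{ki},\qquad V\in\arg\min_{V'\in\mathbb B}\sum_{k\in\mathcal K}\|Y_k-V'\|_\star.$$

**Step 3: Deconvolution.** One stage uses a frequency $t$ and $n'$ fresh observations per source. Generate independent standard Gaussian tensors $X'_{ki}$ and form

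$$F_k=\exp\Big(\mathrm it\,\mathcal D\Big(\hat V_k-V+\frac1{n'}\sum_i\rho_{ki}(X_{ki}+\mathrm iX'_{ki})\Big)\Big),\qquad \hat\Phi=\operatorname*{avg}_{k\in\mathcal K}F_k.$$

If $\|\hat\Phi-I\|\le1/2$, update

$$V\leftarrow V+t^{-1}\operatorname{Im}[\log\hat\Phi]_{12}.$$

Here the logarithm is given by its power series, and $[\cdot]_{12}$ takes the upper right corner of each dilated block. After the last stage, truncate each block of $V$ to rank $r$ to obtain $\hat W$.

The imaginary noise makes $F_k$ nearly unbiased for the unitary matrix $e^{\mathrm it\mathcal D(W_k-V)}$. The shifts change the average of these unitaries by only $O(\kappa)$, so the update has bias $O(\kappa/t)$. The fluctuations grow like $e^{Ct\nu}/\sqrt K$. This exponent is linear in $t$, rather than quadratic as in scalar deconvolution, because a large Gaussian matrix has essentially bounded spectrum.

**Parameter Selection.** Set

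$$L=\min\{\log(e+K\kappa^2),\sqrt s\}.$$

Run stages $j=j_0,j_0-1,\dots,0$ with

$$t_j=4^{-j-1}c_1L/\nu,\qquad n_j=\lfloor2^{-j-1}n\rfloor,$$

where $j_0\ge0$ is the least integer with $C_1\nu t_{j_0}\le1/4$. If $\sqrt K<32C_2$, skip the stages and only truncate. The constants $c_1,C_1,C_2$ are fixed in Appendix C.

### 4.2. Theoretical Analysis of LoRD

The first result answers **Q1**.

**Theorem 4.1** (Upper bound). *There are universal constants $c_0,C_0$ such that, if $s/d\le\kappa\le c_0$ and*

$$N_S\ge C_0\,sdd_3,\qquad KN_S\ge C_0\,rdd_3,\tag{1}$$

*then for every parameter in $\mathbb W(r,s,\kappa)$, with probability at least $1-e^{-d}$,*

$$\|\hat W-W\|\le C\nu\Big(\frac1{\sqrt K}+\frac\kappa L\Big),\qquad
\|\hat W-W\|_{\rm F}^2\le C\,\frac{\sigma^2rdd_3}{N_S}\Big(\frac1K+\frac{\kappa^2}{L^2}\Big).$$

The next result answers **Q2**. Write $\alpha=Ks^2/d^2$.

**Theorem 4.2** (Lower bound). *Suppose $C\log(Kd)\le s\le d/16$, $N_S\ge d$ and $32(s/d+1/K)\le\kappa\le1$.*

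*(a) Let $L_*=\log(e+\alpha)$ if $\alpha\le d/r$, and $L_*=\log(Kd)$ otherwise. Then*

$$\mathfrak M\ge c\,\frac{\sigma^2rdd_3}{N_S}\Big(\frac1K+\frac{(s/d)^2}{L_*^2}\Big).$$

*(b) If also $\kappa\ge512(s/d+1/K)$ and $s\ge Cr\log(Kd)$, then*

$$\mathfrak M\ge c\,\frac{\sigma^2rdd_3}{N_S}\cdot\frac{\kappa^2}{\log^2(Kd)}.$$

*(c) If $N_S\le sdd_3$ or $KN_S<rdd_3$, then $\mathfrak M=\infty$.*

Together these give the main result.

**Theorem 4.3** (Minimax rate). *Fix $\mu\ge32$ and $\varepsilon>0$. Suppose that $\kappa=\mu(s/d+1/K)\le c_0$, that $s\ge\log^2(Kd)$, and that (1) holds. If $r\le d^{1-\varepsilon}$, then*

$$\mathfrak M\asymp\frac{\sigma^2rdd_3}{N_S}\left(\frac1K+\frac{(s/d)^2}{\log^2(e+Ks^2/d^2)}\right),$$

*with constants depending only on $\mu$ and $\varepsilon$. The same holds for every $r\le d$ when $\alpha\notin(1,d^\varepsilon)$.*

The first term is the error obtainable from $KN_S$ samples of the target itself. The second is the cost of shifts hidden under the noise. Theorem 4.2(c) shows that both conditions in (1) are necessary up to constants. Under the hypotheses of Theorem 4.2(b), Theorem 4.1 is also sharp for coherent shifts once $K\kappa^2\ge d^\varepsilon$ and $s\ge\log^2(Kd)$.

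## 5. Conclusion and Extensions

Sources with large, incoherent, low-rank shifts can replace target data entirely. They do so at full efficiency up to about $(d/s)^2$ tasks. Further tasks increase the effective sample size by a squared logarithm, and no estimator gains more.

**Limitations and Extensions.**

- *Parameter space.* We assume exact low rank and small overlap in place of a norm bound. Neither our parameter space nor that of Wang et al. (2025) contains the other.
- *Remaining ranges.* For $r>d^{1-\varepsilon}$ and $1<\alpha<d^\varepsilon$, the bounds can differ by a factor $O(\log^2d)$. The exact rate is also open for $s<\log^2(Kd)$, and for coherent shifts outside the range above.
- *Design and tuning.* Step 3 uses isotropic Gaussian designs, and the tuning uses $(r,s,\kappa,\sigma)$. The constants are not optimized, and no experiments are reported.

# Appendix

## A. Related Work

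**Transfer Learning.** Li et al. (2022), He et al. (2024) and Wang et al. (2025) control model shift through a norm. Step 1 is a pairwise variant of the fusion penalties in the latter two papers. For sparse, evenly spread shifts of a vector, Huang et al. (2023) estimate the common parameter by a coordinatewise median. Their bound has a bias term that does not decrease with the number of tasks. Step 2 is a matrix counterpart of their estimator.

**Low-Rank Adaptation.** Horwitz et al. (2024) recover pretrained weights empirically from several low-rank fine-tunings. Block et al. (2024) prove identifiability of a shared matrix from three tasks with symmetric adapters, using population losses for those tasks. Neither work determines the minimax error from noisy sources.

**Deconvolution.** Characteristic functions were used to estimate a null distribution by Cai & Jin (2010). The closest statistical result is that of Kotekal & Gao (2024). When a fraction $\kappa\le1/4$ of $K$ unit-variance Gaussian scalars have shifted means, they obtain the rate $1/K+\kappa^2/\log(e+K\kappa^2)$. Diakonikolas et al. (2026) treat general multivariate noise. In our problem every source may be shifted, the shifts do not commute, and the logarithm is squared. Free deconvolution is likewise milder than classical Gaussian deconvolution (Arizmendi et al., 2020).

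**Borrowed Techniques.** Adding imaginary noise is due to Stefanski (1989). Geometrically increasing frequencies are familiar from phase estimation (Kitaev, 1995). Step 2 uses the usual debiasing correction (Zhang & Zhang, 2014). The lower bound belongs to the moment-matching tradition of Lepski et al. (1999) and Cai & Low (2011).

## B. Additional Preliminaries

We use Gaussian concentration, Bernstein's inequality, symmetrization, contraction and net arguments in their standard forms (Vershynin, 2018).

Let $G,X_1,\dots,X_n$ be independent standard Gaussians in $\mathbb B$, with $n\ge d$. Put $\Lambda(X)=\sup_{\|u\|_2=1}\|\sum_iu_iX_i\|$. Since $\log d_3\le d$, nets and concentration give

$$\mathbb P(\|G\|>C\sqrt d+x)\le e^{-x^2/2},\qquad \mathbb P(\Lambda(X)>C\sqrt n+x)\le e^{-x^2/2}.\tag{2}$$

For a standard Gaussian $d\times p$ matrix, each of the following bounds fails with probability at most $e^{-x^2/2}$ (Davidson & Szarek, 2001):

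$$\sigma_{\max}\le\sqrt d+\sqrt p+x,\qquad \sigma_{\min}\ge\sqrt d-\sqrt p-x\quad(p\le d).\tag{3}$$

A polynomial $f$ of a standard Gaussian vector satisfies (Pisier, 1986)

$$\|f-\mathbb Ef\|_{L^p}\le C_p\big\|\,\|\nabla f\|_2\big\|_{L^p}.\tag{4}$$

Finally, let $M,M'$ be complex symmetric matrices whose imaginary parts have norm at most $h$. The Lie product formula and Duhamel's formula give

$$\|e^{\mathrm iM}\|\le e^h,\qquad \|e^{\mathrm iM}-e^{\mathrm iM'}\|\le e^h\|M-M'\|.\tag{5}$$

## C. Theoretical Analysis of LoRD

Assume the hypotheses of Theorem 4.1, with $c_0$ small and $C_0$ large. In particular, $d\ge1/c_0$ is large. Put $\xi_k=W_k-\hat V_k$ and $\tau_k^2=\sigma_k^2+\|\xi_k\|_{\rm F}^2$. Given Step 1, fresh residuals of source $k$ are $\mathcal N(0,\tau_k^2)$.

### C.1. Supporting Lemmas

**Lemma C.1** (Joint learning). *With probability at least $1-2e^{-2d}$, $K^{-1}\sum_k\|\xi_k\|_{\rm F}\le8\sigma$.*

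**Lemma C.2** (Median). *With probability at least $1-Ce^{-2d}$, we have $|\mathcal K|\ge K/2$, $\tau_k\le80\sigma$ for all $k\in\mathcal K$, and $\|V-W\|\le C_1\nu$ at the end of Step 2.*

From now on, averages run over $\mathcal K$. Let $\Pi_k$ project onto the range of $\tilde\Delta_k$. When $|\mathcal K|\ge K/2$,

$$\|\operatorname{avg}\Pi_k\|\le2\kappa.\tag{6}$$

**Lemma C.3** (Averaged exponentials). *Under (6), if $H\in\mathbb B$ and $t\|H\|\le1$, then*

$$\|\operatorname{avg}e^{\mathrm it(\tilde H+\tilde\Delta_k)}-e^{\mathrm it\tilde H}\|\le80\kappa.$$

**Lemma C.4** (Deconvolution). *Condition on everything preceding a stage. Suppose that $|\mathcal K|\ge K/2$, that $\tau_k\le80\sigma$ on $\mathcal K$, that $n'\ge d$, and that $\ell:=t\sigma\sqrt{d/n'}\le c\sqrt d$. Then, with probability at least $1-Ce^{-2d}$,*

$$\|\hat\Phi-\operatorname{avg}e^{\mathrm it\mathcal D(W_k-V)}\|\le Ce^{C\ell}/\sqrt K+C\ell^2/d.$$

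### C.2. Proof of Theorem 4.1

Let $\kappa'=\max\{\kappa,K^{-1/2}\}$. Since $2^{j_0}\le C\sqrt L\le Cs$, condition (1) gives $n_j\ge2^{-j}N_S/16\ge d$. Hence $\ell\le c_1L$ at every stage.

Choose $c_1$ so small that Lemma C.4 applies and

$$e^{C\ell}\le(e+K\kappa^2)^{1/2}\le2\sqrt K\kappa',\qquad \ell^2/d\le s/d\le\kappa.$$

Suppose a stage starts with $H=W-V$ satisfying $t\|H\|\le1/4$. By Lemmas C.3 and C.4, there is a universal $C_2$ with

$$\|\hat\Phi-e^{\mathrm it\tilde H}\|\le C_2\kappa'.$$

If $\sqrt K<32C_2$, Lemma C.2 already gives $\|V-W\|\le C\nu/\sqrt K$. Otherwise, taking $c_0\le1/(32C_2)$ ensures $C_2\kappa'\le1/32$.

Both $\hat\Phi$ and $e^{\mathrm it\tilde H}$ then lie within $1/2$ of $I$. On that ball the logarithm is 2-Lipschitz, as its power series shows. The updated estimate therefore satisfies

$$\|V-W\|\le2C_2\kappa'/t\le1/(16t).$$

This is the starting condition for the next stage, whose frequency is $4t$. The first stage meets the condition by Lemma C.2 and the choice of $j_0$. After the last stage,

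$$\|V-W\|\le 2C_2\kappa'/t_0\le C\nu(K^{-1/2}+\kappa/L).$$

Rank truncation at most doubles this error, and $\hat W-W$ has rank at most $2rd_3$. Both bounds follow. The total failure probability is at most $C(j_0+2)e^{-2d}\le e^{-d}$. ∎

### C.3. Proofs of the Supporting Lemmas

**Proof of Lemma C.1.** The true parameters are feasible with probability at least $1-e^{-Kn/2}$.

Let $A$ have rank at most $q$, with column and row projectors $P,Q$. Split any $E$ into $E_2=(I-P)E(I-Q)$ and $E_1=E-E_2$. Then $\|A+E_2\|_\star=\|A\|_\star+\|E_2\|_\star$ and $\|E_1\|_\star\le\sqrt{2q}\|E\|_{\rm F}$. This gives the standard inequality

$$\|A+E\|_\star\ge\|A\|_\star+\|E\|_\star-2\sqrt{2q}\|E\|_{\rm F}.$$

Apply it to $W_j-W_k$ with $q=2sd_3$, and to $W_k$ with $q=(r+s)d_3$. Write $a=K^{-1}\sum_k\|\xi_k\|_{\rm F}$. Optimality of $(\hat V_k)$ yields $R(\boldsymbol\xi)\le11\sqrt{sd_3}\,a$.

Next, define

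$$D=\sup_{R(\mathbf V)\le1}\frac1{Kn}\sum_{k,i}\Big(\sqrt{2/\pi}\,\|V_k\|_{\rm F}-|\langle X_{ki},V_k\rangle|\Big).$$

If $R(\mathbf V)\le1$, the mean $\bar V$ satisfies $\|\bar V\|_\star\le1/\beta$ and $\sum_k\|V_k-\bar V\|_\star\le K$. Put $h=1+1/(\beta\sqrt K)$. With independent standard Gaussians $G_k$, symmetrization, contraction and (2) give

$$\mathbb ED\le\frac C{K\sqrt n}\Big(\beta^{-1}\mathbb E\Big\|\sum_kG_k\Big\|+K\,\mathbb E\max_k\|G_k\|\Big)\le Ch\sqrt{d/n}.$$

Also $(\sum_k\|V_k\|_{\rm F}^2)^{1/2}\le Kh$, so $D$ is $h/\sqrt n$-Lipschitz in the designs. Thus $D\le Ch\sqrt{d/n}$ with probability at least $1-e^{-2d}$. By (1), this implies $11\sqrt{sd_3}\,D\le1/4$.

Since both the truth and the estimate are feasible,

$$4\sigma\ge\frac1{Kn}\sum_{k,i}|\langle X_{ki},\xi_k\rangle|\ge\big(\sqrt{2/\pi}-1/4\big)a\ge a/2.\qquad∎$$

**Proof of Lemma C.2.** By Lemma C.1, at least half of the sources have $\tau_k\le17\sigma$. With probability at least $1-2Ke^{-cn}$, all ratios $\|\rho_k\|_2/(\tau_k\sqrt n)$ lie in $[1/2,2]$. This proves the first two claims.

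Fix $k$ and drop its index. Write $\xi=\|\xi\|_{\rm F}\,\mathsf e$ with $\|\mathsf e\|_{\rm F}=1$, and let $x_i=\langle X_i,\mathsf e\rangle$. The tensors $X_i-x_i\mathsf e$ are independent of $(\rho,x)$. Hence

$$Y_k-W_k=\Big(\frac1n\sum_i\rho_ix_i-\|\xi\|_{\rm F}\Big)\mathsf e+\frac{\|\rho\|_2}nG_\perp,\tag{7}$$

where $G_\perp$ is distributed as $G-\langle G,\mathsf e\rangle\mathsf e$ and is independent of $(\rho,x)$. By Bernstein's inequality, (2) and a union bound, with probability at least $1-Ce^{-2d}$ the errors $E_k=Y_k-W_k$ satisfy $\|E_k\|\le\eta:=C\nu$ for all $k\in\mathcal K$.

The rest is deterministic. The median separates over blocks, so consider one block. Let $H=V-W$, suppose $\lambda=\|H\|>0$, and choose a unit vector $w$ with $\tilde Hw=\lambda w$. Put $A_k=H-\Delta_k-E_k$.

By optimality, there are subgradients $S_k\in\partial\|A_k\|_\star$ with $\sum_kS_k=0$. Each $\tilde S_k$ is a symmetric contraction that equals the identity on the positive spectral subspace of $\tilde A_k$. Let $N_k$ project onto the nonpositive spectral subspace. Then $w^\top\tilde S_kw\ge1-2\|N_kw\|_2^2$, and therefore

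$$\operatorname{avg}\|N_kw\|_2^2\ge1/2.$$

Since $\tilde\Delta_k=\tilde\Delta_k\Pi_k$,

$$(\lambda-\tilde A_k)w=(\tilde H-\tilde A_k)\Pi_kw+\tilde E_k(I-\Pi_k)w.$$

On the range of $N_k$, the operator $(\lambda-\tilde A_k)^{-1}$ has norm at most $1/\lambda$, and $(\lambda-\tilde A_k)^{-1}\tilde A_k$ has norm at most 1. Thus $\|N_kw\|_2\le2\|\Pi_kw\|_2+\eta/\lambda$.

By (6), $1/\sqrt2\le2\sqrt{2\kappa}+\eta/\lambda$. For $\kappa\le1/32$, this gives $\lambda\le5\eta$. ∎

**Proof of Lemma C.3.** Put $A=t\tilde H$. The Dyson expansion is

$$e^{\mathrm i(t\tilde\Delta_k+A)}=\sum_{p\ge0}\mathrm i^p\int U_0AU_1\cdots AU_p\,du,\qquad U_j=e^{\mathrm iu_jt\tilde\Delta_k}.$$

The integral runs over the simplex $u_0+\dots+u_p=1$, which has volume $1/p!$.

Write $U_j=I+B_j$, where $B_j=\Pi_kB_j\Pi_k$ and $\|B_j\|\le2$. Expand the product, and group the terms by the first index $a$ and the last index $b$ at which a factor $B_j$ is chosen:

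$$U_0A\cdots AU_p-A^p=\sum_{0\le a\le b\le p}A^a\,\Pi_kM_{kab}\Pi_k\,A^{p-b},\qquad\|M_{kab}\|\le4.$$

For complex unit vectors $x,y$, Cauchy–Schwarz and (6) give

$$\operatorname{avg}\|\Pi_kA^ax\|_2\,\|\Pi_kA^{p-b}y\|_2\le2\kappa.$$

The norm in the lemma is therefore at most $8\kappa\sum_p\binom{p+2}2/p!=28e\kappa\le80\kappa$. ∎

**Proof of Lemma C.4.** Fix $k\in\mathcal K$, drop its index where convenient, and write $n$ for $n'$.

*Integrability.* We have $\sum_i\rho_iX_i'=\|\rho\|_2G'$, where $G'$ is standard Gaussian and independent of $\rho$. By (5),

$$\|F\|^2\le\exp\Big(80\ell\Big(\frac{\|\rho\|_2^2}{\tau^2n}+\frac{\|G'\|^2}d\Big)\Big).$$

Since $\ell\le cd$ and $n\ge d$, it follows that $\mathbb E\|F\|^2\le Ce^{C\ell}$.

*Bias.* Let $x_i'=\langle X_i',\mathsf e\rangle$. As in (7),

$$\frac1n\sum_i\rho_i(X_i+\mathrm iX_i')=\xi+\zeta\mathsf e+\Gamma,$$

where

$$\zeta=\frac1n\sum_i\rho_i(x_i+\mathrm ix_i')-\|\xi\|_{\rm F},\qquad \Gamma=\frac{\|\rho\|_2}n(G_\perp+\mathrm iG_\perp').$$

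Given $(\rho,x,x')$, the law of $\Gamma$ is invariant under multiplication by $e^{\mathrm i\varphi}$. The mean value property of entire functions gives

$$\mathbb EF=\mathbb E\phi(t\zeta),\qquad \phi(z)=\exp\big(\mathrm it\mathcal D(W_k-V)+\mathrm iz\mathcal D(\mathsf e)\big).$$

By the Dyson expansion, the $p$th Taylor coefficient of $\phi$ has norm at most $1/p!$. Moreover $\mathbb E\zeta=0$, and Bernstein's inequality gives $\mathbb E|t\zeta|^p\le p!\,(C\ell/\sqrt d)^p$. Hence

$$\|\mathbb EF-\phi(0)\|\le\sum_{p\ge2}(C\ell/\sqrt d)^p\le C\ell^2/d.$$

*Fluctuation.* View $F$ as a function of the standard Gaussian vector $(X_i,X_i',\epsilon_i/\sigma_k)_i$. Let $\Omega_k$ be the set on which

$$\|\rho\|_2\le C\sigma\sqrt n,\qquad\Lambda(X)+\Lambda(X')\le C\sqrt n,\qquad\Big\|\sum_i\rho_iX_i'\Big\|\le C\sigma\sqrt{nd}.$$

By (2), we can choose $C$ so that $\mathbb P(\Omega_k^c)\le e^{-4d}$.

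The vector $\rho$ is $\tau$-Lipschitz. For two inputs, with the second marked by a circle,

$$\Big\|\sum_i\rho_iX_i-\sum_i\rho_i^\circ X_i^\circ\Big\|\le\Lambda(X)\|\rho-\rho^\circ\|_2+\|\rho^\circ\|_2\Big(\sum_i\|X_i-X_i^\circ\|_{\rm F}^2\Big)^{1/2}.$$

The same holds for $X'$. By (5), the restriction of $F$ to $\Omega_k$ is bounded by $e^{C\ell}$ and is $Ce^{C\ell}/\sqrt d$-Lipschitz in operator norm.

Fix real unit vectors $u,v$ in one dilated block. Extend the real and imaginary parts of $u^\top F_kv$ from $\Omega_k$ to the whole space, keeping their bound and Lipschitz constant. By Cauchy–Schwarz, this changes their means by at most $Ce^{C\ell}e^{-2d}\le Ce^{C\ell}/\sqrt K$.

The averages of the extensions over $k$ are $Ce^{C\ell}/\sqrt{dK}$-Lipschitz. Apply Gaussian concentration, with a union bound over $1/4$-nets in all blocks, which contain at most $d_39^{4d}$ pairs $(u,v)$. Intersecting with all the $\Omega_k$ gives

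$$\|\hat\Phi-\mathbb E\hat\Phi\|\le Ce^{C\ell}/\sqrt K$$

with probability at least $1-Ce^{-2d}$. ∎

## D. Theoretical Analysis of the Lower Bound

Assume the hypotheses of Theorem 4.2, which force $d$ to be large, and take $\sigma_k=\sigma$ for all $k$.

**The Prior.** Let $b>0$ be a small universal constant. Give each block a *state* $(\theta,J)$, where $\theta\in[-1,1]^s$ and $J\in\mathbb R^{d\times d}$ has rank at most $r$ and $\|J\|\le1/2$. Put

$$p_m=\sum_j\theta_j^m,\qquad\Sigma=I+\tilde J.$$

Independently for every source, block and $j\in[s]$, draw $w_j=(g_j,h_j)\sim\mathcal N(0,\Sigma/d)$. Define the corresponding blocks of the target and the shift by

$$W=-\nu b\,p_1J/d,\qquad\Delta_k=\nu b\sum_j\theta_jg_jh_j^\top.\tag{8}$$

Since $\mathbb Eg_jh_j^\top=J/d$, every source parameter has mean zero, whatever the target is.

**Admissibility.** Fix a block, and let $G_k=[g_1,\dots,g_s]$ for source $k$. Its entries are independent $\mathcal N(0,1/d)$. By (3), with probability at least $0.99$,

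$$\min_k\sigma_{\min}(G_k)\ge1/2,\qquad \Big\|\frac1K\sum_kG_kG_k^\top\Big\|\le\frac{(2+\sqrt{Ks/d})^2}K\le8\Big(\frac sd+\frac1K\Big),\tag{9}$$

simultaneously for all blocks and for the analogous matrices built from the $h_j$. On this event $P_k\preceq4G_kG_k^\top$, and likewise for $Q_k$, so the overlap is at most $\kappa$. Conditioning on it changes the law of the data by at most $0.01$ in total variation.

### D.1. Supporting Lemmas

**Lemma D.1** (Assouad's bound). *Let $\mathcal G\subseteq\{\pm1\}^T$ have density at least $0.99$. Suppose that targets indexed by $\mathcal G$ have squared distances equal to $\delta^2$ times their Hamming distances. For each target, take a mixture of data laws from the model with that target. If neighboring mixtures are within $0.1$ in total variation, then $\mathfrak M\ge\delta^2T/40$.*

**Lemma D.2** (Freezing power sums). *For integers $L\ge1$ and $s\ge110L$, there is a $C^1$ path $\theta:[0,1]\to[-1,1]^s$ with $|\dot\theta_j|\le1$ and $p_1(t)=vt$, where $v=cs/L$. For $2\le m\le L$, the sum $p_m$ is constant along the path, and it is zero if $m$ is odd.*

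For the next two lemmas, define

$$Z=(N_Sd)^{-1/2}\sum_{i\le N_S}(\gamma_i+\mathrm i\gamma_i')X_i,$$

where the scalars $\gamma_i,\gamma_i'$ and the $d\times d$ matrices $X_i$ are independent standard Gaussians. Its real and imaginary parts are each distributed as $\|\gamma\|_2G/\sqrt{N_Sd}$. Consequently,

$$\big\|\,\|Z\|\,\big\|_{L^p}\le C\qquad(p\le64d).\tag{10}$$

**Lemma D.3** (Cumulant expansion). *Let the state of one block follow a $C^1$ path on $[0,1]$, with $|\dot\theta_j|\le1$ and $\|\dot J\|\le1$, while the other states stay fixed. For $1\le q\le d$, the laws of the full data at the two endpoints have total variation distance at most*

$$\sqrt K\,\sup_t\Big\{\sum_{m=2}^q\frac{b^m}{2m}\Big\|\frac{\mathrm d}{\mathrm dt}\big[p_m\operatorname{tr}(\Sigma\tilde Z)^m\big]\Big\|_{L^2}+sd\,(Cb)^{q+1}\Big\}.$$

**Lemma D.4** (Size of the cumulants). *For real unit vectors $x,y$ and $1\le m\le d$,*

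$$\|x^\top\tilde Z(\Sigma\tilde Z)^{m-1}y\|_{L^2}\le C^m/\sqrt d.$$

*If $m$ is even and $x,y$ are supported on different halves of $\mathbb R^{2d}$, the bound improves to $C^m\sqrt r/d$.*

### D.2. Proofs of Theorems 4.2 and 4.3

Choose $b$ so that every product $Cb$ below is at most $1/100$. In this subsection, $L$ denotes the integer used in Lemma D.2.

**Part (a), first term.** Take no shifts. Let the first $r$ columns of each block have entries $\pm\delta/2$, with $\delta=c\sigma/\sqrt{KN_S}$, and let the other columns vanish. Neighboring laws have Kullback–Leibler divergence $KN_S\delta^2/(2\sigma^2)$. Pinsker's inequality and Lemma D.1, with $T=rdd_3$, give the claim.

**Part (a), second term when $\alpha>d/r$.** Take $L=q=\lceil2\log(Kd)\rceil$, and let $J$ be half of a rank-$r$ projector. Give each block the state $(\theta(0),J)$ or $(\theta(1),J)$ from Lemma D.2.

Along that path, every term of the sum in Lemma D.3 vanishes. Neighboring laws are thus within $\sqrt K\,sd\,100^{-L-1}\le0.01$, and within $0.03$ after conditioning on admissibility. Lemma D.1 applies with $T=d_3$ and $\delta^2=r(\nu bv/2d)^2$. It gives

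$$\mathfrak M\ge c\,\nu^2rd_3\,(s/d)^2/L^2.\tag{11}$$

**Part (a), second term when $\alpha\le d/r$.** Take $L=\lceil\log(e+\alpha)\rceil$ and fix $\theta=\theta(1)$. In each block, let the first $r$ columns of $J$ have entries $\pm c_2/\sqrt d$, and let the other columns vanish.

Let $\mathcal G$ consist of the sign choices for which $\|J\|\le1/2$ in every block. For small $c_2$, a net argument shows that $\mathcal G$ has density at least $0.99$. Join neighbors in $\mathcal G$ by line segments, which preserve both constraints on $J$.

Along such a segment,

$$\frac1m\frac{\mathrm d}{\mathrm dt}\operatorname{tr}(\Sigma\tilde Z)^m=\pm\frac{4c_2}{\sqrt d}\,x^\top\tilde Z(\Sigma\tilde Z)^{m-1}y,$$

where $x,y$ are coordinate vectors in different halves of $\mathbb R^{2d}$. We have $|p_m|\le s$ for all $m$, and $p_m=0$ for odd $m$ with $3\le m\le L$. By Lemma D.3 with $q=d$ and Lemma D.4, the total variation distance is at most

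$$\sqrt K\Big[\frac sd\sqrt{\frac rd}\sum_{m\ge2}100^{-m}+\frac sd\sum_{m>L}100^{-m}+sd\,100^{-d-1}\Big]\le0.02\sqrt\alpha\Big(\sqrt{\frac rd}+e^{-L}\Big)\le0.04.$$

After conditioning on admissibility it is at most $0.06$. Lemma D.1, with $T=rdd_3$ and $\delta=2c_2\nu bv/d^{3/2}$, again gives (11).

**Part (b).** Take $L=\lceil2\log(Kd)\rceil$ and $s'=\lfloor s/r\rfloor$. Use $r$ groups of $s'$ rank-one terms, each group following the path of Lemma D.2 for $(s',L)$. In group $l$, draw

$$w_j\sim\mathcal N(u_l,I/d),\qquad u_l=\sqrt a\,(e_l,e_l),\qquad a=\kappa/(64s').$$

Define the shift as in (8), and let the target be minus its expectation.

The mean of the factor matrix $G_k$ has norm $\sqrt\kappa/8$, and its centered part $G_k^0$ satisfies (9). Hence

$$P_k\preceq16G_kG_k^\top\preceq32G_k^0G_k^{0\top}+(\kappa/2)I.$$

The same holds for $Q_k$, so the prior is admissible with probability at least $0.99$.

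We repeat the proof of Lemma D.3, in the notation introduced there. Fix $j$, and write $w=w_j$, $u=\mathbb Ew$ and $z=b\theta_j$. Gaussian integration by parts now gives

$$[\![d\,w^\top\mathcal A^mw]\!]=[\![\operatorname{tr}\mathcal A^m+d\,u^\top\mathcal A^mw]\!]+z[\![d\,w^\top\mathcal A^{m+1}w]\!],$$

$$[\![u^\top\mathcal A^mw]\!]=[\![u^\top\mathcal A^mu]\!]+z[\![u^\top\mathcal A^{m+1}w]\!].$$

By induction,

$$[\![d\,w^\top\mathcal Aw]\!]=\sum_{m=1}^Lz^{m-1}[\![\operatorname{tr}\mathcal A^m+md\,u^\top\mathcal A^mu]\!]+z^L[\![d\,(w+Lu)^\top\mathcal A^{L+1}w]\!].$$

Multiply by $b\dot\theta_j/2$ and sum within each group. The term $m=1$ cancels the motion of the target. The terms $2\le m\le L$ vanish because $\sum_j\dot\theta_j\theta_j^{m-1}=0$.

As in Lemma D.3, the remainder bounds the total variation distance by $\sqrt K\,sd\,(Cb)^{L+1}\le0.01$. Lemma D.1, with $T=d_3$ and $\delta^2=c\nu^2r\kappa^2/L^2$, proves (b).

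**Part (c).** Suppose $KN_S<rdd_3$. Take no shifts, and put an isotropic Gaussian prior of variance $\lambda^2$ on the first $r$ columns of each block. Some direction in that subspace is orthogonal to all designs, so the posterior in that direction is $\mathcal N(0,\lambda^2)$. Let $\lambda\to\infty$.

Now suppose $N_S\le sdd_3$. In each block take shifts $\lambda\sum_jg_jh_j^\top$ with independent Gaussian factors. They are admissible with probability at least $0.99$. Given the designs and the $g_j$, the responses are Gaussian with covariance $\lambda^2\Gamma+\sigma^2I$, where $\Gamma$ is almost surely nonsingular. By dominated convergence, the total variation distance between the laws under any two fixed targets tends to zero as $\lambda\to\infty$. Lemma D.1 with $T=1$ gives $\mathfrak M=\infty$. ∎

**Proof of Theorem 4.3.** The condition $\kappa\le c_0$ forces $d$ to be large, so Theorems 4.1 and 4.2(a) both apply. Since $\sqrt s\ge\log(Kd)$, the quantity $L$ in Theorem 4.1 is at least $\log(e+\alpha)$. Also $\kappa^2\le2\mu^2((s/d)^2+1/K)$. This gives the upper bound.

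If $\alpha\le d/r$, Theorem 4.2(a) matches it. Otherwise, either hypothesis of the theorem implies $\alpha\ge d^\varepsilon$. Then $Kd\le\alpha d^3\le\alpha^{1+3/\varepsilon}$, and Theorem 4.2(a) matches it again. ∎

### D.3. Proofs of the Supporting Lemmas

**Proof of Lemma D.1.** Draw a vertex uniformly from $\mathcal G$, and decode an estimator to the nearest indexed target. For each coordinate, the neighbor across that coordinate lies in $\mathcal G$ with probability at least $0.98$. So each sign is decoded wrongly with probability at least $0.98\cdot0.45>0.44$.

It follows that at least $T/10$ signs are wrong with probability greater than $1/3$. On that event, the triangle inequality gives a squared error of at least $\delta^2T/40$. ∎

**Proof of Lemma D.2.** Let $R=32L$. For $|j|\le R$, take angles $\varphi_j^0=\pi j/R$ with multiplicities

$$n_j=\Big\lceil\frac{s}{8(1+j^2)}\Big\rceil.$$

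Their total is at most $0.4s+2R+1\le s$. Let $\mathcal U$ be the open box defined by $|\varphi_j-\varphi_j^0|<\pi/(2R)$.

For $\varphi\in\mathcal U$, every point of the circle is within $1/(4L)$ of some $\varphi_j$. A trigonometric polynomial $f$ of degree at most $2L$ obeys Bernstein's inequality $\|f'\|_\infty\le2L\|f\|_\infty$. Hence $\|f\|_\infty\le2\max_j|f(\varphi_j)|$.

Evaluation at the nodes is therefore injective on these polynomials. By duality, the minimum-norm solution $a(\varphi)$ of

$$\sum_ja_jf(\varphi_j)=f(0)\qquad\text{for all such }f$$

exists and satisfies $\|a\|_2\le2$. It is smooth in $\varphi$ because the system has full row rank.

Let

$$\omega(x)=\Big(\frac{\sin(Lx/2)}{L\sin(x/2)}\Big)^2.$$

This Fejér kernel has degree $L-1$ and satisfies $\omega(0)=1$. On $\mathcal U$, we have $\omega(\varphi_j)\le C/(1+j^2)$. Starting from $\varphi^0$, solve

$$\dot\varphi_j=v\,a_j(\varphi)\,\omega(\varphi_j)/n_j.$$

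Each speed is at most $Cv/s$, which is at most $\pi/(4R)$ when $v=cs/L$ with $c$ small. So the solution exists and stays in $\mathcal U$ on $[0,1]$.

Let $\theta$ list each $\sin\varphi_j$ with multiplicity $n_j$, padded with zeros. For $F=\sin^m$ with $1\le m\le L$, the polynomial $\omega F'$ has degree at most $2L$. Thus

$$\dot p_m=v\sum_ja_j\,(\omega F')(\varphi_j)=vF'(0)=v\,\mathbf 1_{\{m=1\}}.$$

All odd power sums vanish at $t=0$ by symmetry. ∎

**Proof of Lemma D.3.** First consider one source, and condition on its parameters in the other blocks. Write the moving block of its parameter as $\nu U$. For a bounded function $\psi$ of its data, put $\Psi(U)=\mathbb E_U\psi$.

Build $Z$ from the designs in that block, from $\gamma_i=\epsilon_i/\sigma$, and from auxiliary Gaussians $\gamma_i'$. The likelihood ratio of $U+H$ to $U$ is

$$\exp\Big(\frac\nu\sigma\sum_i\gamma_i\langle X_i,H\rangle-\frac{\nu^2}{2\sigma^2}\sum_i\langle X_i,H\rangle^2\Big)=\mathbb E_{\gamma'}\,e^{d\langle Z,H\rangle},$$

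where the pairing is bilinear. Since $Z$ has an exponential moment, we may differentiate at $H=0$. Let $\partial$ be the matrix of partial derivatives in $U$. For every polynomial $P$,

$$P(\partial/d)\Psi(U)=\mathbb E_U[\psi\,P(Z)].\tag{12}$$

In particular, every derivative of $\Psi$ is bounded. This justifies the differentiations and integrations by parts below.

Put $\mathcal A=\mathcal D(\partial/d)$, a symmetric matrix of commuting operators. For a polynomial $P$ in $\mathcal A$ whose coefficients may depend on the $w_j$, write

$$[\![P]\!]=\mathbb E[(P\Psi)(U)],\qquad U=b\sum_j\theta_j(g_jh_j^\top-J/d).$$

The derivatives act only on $\Psi$.

Realize the path through $\dot w_j=Bw_j$, where $B=\frac12\dot\Sigma\Sigma^{-1}$. This produces the covariance $\Sigma/d$ at every time. Put $N_j=\frac12\dot\theta_jI+\theta_jB$. Because

$$\langle U,\partial\rangle=\frac b2\sum_j\theta_j\big(d\,w_j^\top\mathcal Aw_j-\operatorname{tr}\Sigma\mathcal A\big),$$

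the chain rule gives

$$\frac{\mathrm d}{\mathrm dt}\mathbb E\psi=b\sum_j[\![d\,w_j^\top\mathcal AN_jw_j]\!]-\frac b2\Big[\!\!\Big[\frac{\mathrm d}{\mathrm dt}(p_1\operatorname{tr}\Sigma\mathcal A)\Big]\!\!\Big].\tag{13}$$

We also have $\nabla_{w_j}\Psi(U)=b\theta_jd\,(\mathcal Aw_j\Psi)(U)$. For any matrix $M$ of constant-coefficient differential operators, Gaussian integration by parts therefore yields

$$[\![d\,w_j^\top Mw_j]\!]=[\![\operatorname{tr}\Sigma M]\!]+b\theta_j[\![d\,w_j^\top\mathcal A\Sigma Mw_j]\!].$$

Apply this identity $q$ times in (13). The $m$th trace term is

$$b^m\sum_j\theta_j^{m-1}\operatorname{tr}\big((\Sigma\mathcal A)^mN_j\big)=\frac{b^m}{2m}\frac{\mathrm d}{\mathrm dt}\big[p_m\operatorname{tr}(\Sigma\mathcal A)^m\big].$$

For $m=1$ it cancels the last term of (13). By (12), we obtain $\frac{\mathrm d}{\mathrm dt}\mathbb E\psi=\mathbb E[\psi S]$, where

$$S=\sum_{m=2}^q\frac{b^m}{2m}\frac{\mathrm d}{\mathrm dt}\big[p_m\operatorname{tr}(\Sigma\tilde Z)^m\big]+b^{q+1}d\sum_j\theta_j^q\,w_j^\top(\tilde Z\Sigma)^q\tilde ZN_jw_j.$$

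The matrix $Z$ is independent of the $w_j$, and $\|\Sigma\|,\|N_j\|\le3/2$. By (10), the last term has $L^2$ norm at most $sd\,(Cb)^{q+1}$. Taking $\psi=1$ shows that $\mathbb ES=0$.

Finally, let $\psi$ be an indicator function of the data from all sources. Applying the identity to each source in turn gives

$$\frac{\mathrm d}{\mathrm dt}\mathbb E\psi=\mathbb E\Big[\psi\sum_kS_k\Big].$$

The $S_k$ are independent and centered, so the right side has modulus at most $\sqrt K\|S\|_{L^2}$. Integrating over $t$ proves the lemma. ∎

**Proof of Lemma D.4.** Let $P$ be a homogeneous polynomial of positive degree. The law of $Z$ is invariant under multiplication by $e^{\mathrm i\varphi}$, so $\mathbb EP(Z)=0$.

Let $|P'(Z)|$ be the norm of its differential with respect to the operator norm. The gradient of $P(Z)$ in the variables $(X,\gamma,\gamma')$ has Euclidean norm at most

$$C(N_Sd)^{-1/2}\big(\|\gamma\|_2+\|\gamma'\|_2+\Lambda(X)\big)\,|P'(Z)|.$$

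By (2), (4) and Hölder's inequality,

$$\|P(Z)\|_{L^p}\le Cd^{-1/2}\big\|\,|P'(Z)|\,\big\|_{L^{2p}},\qquad p\in\{2,8\}.\tag{14}$$

Let $Q$ be either $\tilde Z^a$ or $\tilde Z(\Sigma\tilde Z)^{a-1}$, with $1\le a\le d$. The differential of $x^\top Qy$ has norm at most $a(3/2)^a\|Z\|^{a-1}$. Hence (10) and (14) give $\|x^\top Qy\|_{L^8}\le C^a/\sqrt d$, which proves the first claim.

The range of $\tilde J$ has dimension at most $2r$. Summing squares over an orthonormal basis of it gives

$$\big\|\,\|\tilde JQy\|_2\big\|_{L^8}\le C^a\sqrt{r/d}.\tag{15}$$

Now let $m$ be even, with $x,y$ in different halves. Then $x^\top\tilde Z^my=0$. Expanding $\Sigma=I+\tilde J$ according to the last occurrence of $\tilde J$ gives

$$x^\top\tilde Z(\Sigma\tilde Z)^{m-1}y=\sum_{a=1}^{m-1}x^\top Q_a\tilde J\tilde Z^ay,\qquad Q_a=\tilde Z(\Sigma\tilde Z)^{m-1-a}=Q_a^\top.$$

Differentiating one factor of a summand leaves either $\tilde J\tilde Z^ay$ or $x^\top Q_a\tilde J$ intact. The differential of that summand therefore has norm at most

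$$C^m(1+\|Z\|)^m\big(\|\tilde J\tilde Z^ay\|_2+\|\tilde JQ_ax\|_2\big).$$

By (10), (15) and Hölder's inequality, this has $L^4$ norm at most $C^m\sqrt{r/d}$. Applying (14) with $p=2$ and summing over $a$ proves the second claim. ∎
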